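\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{On the Heavy-Traffic Limits of Sign-Changing Lindley-type Recursions with Markov-Modulated Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stationary solution of $W_{n+1}=[V_nW_n+Y_n+t1_{\{V_n=-1\}}]^+$, with $V_n\in\{1,-1\}$, as $t\to\infty$. Two models are treated. In the first, $(V_n,Y_n)$ is modulated by a finite Markov chain. We assume that $Y_n$ has no atoms and that the background state and the accumulated sign form an irreducible chain, but we assume no moments. Put $h(t)=E\min\{1,Y_0^2/t^2\}$. We prove that $P(W=0)$ is always of exact order $\sqrt{h(t)}$, and that $W/t$ converges in distribution if and only if $h$ is regularly varying. The possible limits are the Beta$(\beta,\beta)$ laws with $0<\beta\le1$ and the fair Bernoulli law. They depend only on the marginal law of $|Y_0|$. In the Beta case, the state-wise probabilities of not waiting have exact asymptotics, whose constants satisfy an explicit bilinear identity. The proof uses an exact representation of the unmodulated stationary law by an alternating sum of Poisson points. In the second model, i.i.d.\ signs act on an independent input that is only required to be stationary, ergodic and square integrable. If an explicit variance is positive, then $W/t$ is asymptotically uniform, and we obtain three terms of the expansion of $E(W)$.
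\end{abstract}

\section{Introduction}
This paper is concerned with the recursion
\begin{equation}
W_{n+1}=[V_nW_n+Y_n+t1_{\{V_n=-1\}}]^+,\qquad V_n\in\{1,-1\},\label{rec}
\end{equation}
where $[x]^+=\max\{x,0\}$ and $t$ is real. Take $Y_n=S_n-A_{n+1}$ when $V_n=1$, and $Y_n=D_{n+1}-C_n$ when $V_n=-1$. Then \eqref{rec} is Model II of Dimitriou \cite{dim}, with $D_{n+1}$ replaced by $D_{n+1}+t$. For $V_n\equiv-1$ it describes a server who alternates between two stations, and $t$ is the fixed part of the preparation time.

The exact solution in \cite{dim} requires exponential $A_n$ and $D_n$, and the effect of dependence is examined there numerically. For the ordinary single-server queue, general distributions and dependence are both understood through heavy-traffic theory \cite{kingman}. We develop such a theory for \eqref{rec}. There is no critical load, since a negative coefficient removes any large backlog. However, $P(W=0)$ tends to zero as $t\to\infty$, and this is the regime that we call heavy traffic. After division by $t$, it is the regime of nearly deterministic input.

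\subsection{Related work}
Whitt \cite{whitt} studied stability and normal approximations for Lindley recursions with a random coefficient. Transforms under assumptions on the form of the input laws were derived in \cite{vlasiou} for $V=-1$, in \cite{bv} for a random sign, and in \cite{blmp} for other coefficients. Markov-modulated versions appear in \cite{vab,dim}. Tails for fixed parameters are treated in \cite{vp}. The diffusion limit in \cite{bmr} concerns a coefficient close to $+1$. We know of no earlier heavy-traffic classification for a coefficient that changes sign.

Several of our tools are classical. Lemma \ref{dual} adapts the duality between reflecting and absorbing barriers \cite{siegmund}. Beta exit laws for stable processes, and for walks attracted to them, go back to \cite{bgr,kesten}. Order estimates like those of Lemma \ref{est} are known for symmetric L\'evy processes \cite{gr}. The extrema counted in Appendix \ref{appB} are modelled on those of Neveu and Pitman \cite{np}. Beta laws also arise as occupation laws of time-inhomogeneous two-state chains \cite{ds,ev}. Finally, \eqref{krein} is a system of Krein type, and the converse statements in Theorem \ref{main} are in the spirit of Kasahara's Tauberian theorem for strings \cite{kasahara}, which we do not use.

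\subsection{Contribution}
First, we find all limit laws of $W/t$ and their exact domains of attraction, for Markov-modulated input with arbitrary atomless distributions and under an irreducibility condition (Theorem \ref{main}). The same theorem gives the order of $P(W=0)$ with no moment or regular variation assumption.

Second, without modulation we show that $t\mapsto P(W=0)$ determines the whole stationary law, apart from a summand that comes from the positive branch alone (Theorem \ref{iid}). This is the key to the converse statements. We also obtain an analogue of Kingman's bound. For $V\equiv-1$ and i.i.d.\ atomless input of finite variance, $P(W=0)$ is at most the coefficient of variation of $t+Y_0$ when its mean is positive, and the bound is asymptotically exact.

Third, for independent i.i.d.\ signs and finite variance we drop the Markov assumption. Unless a certain variance vanishes, the limit is uniform for every stationary ergodic input, including long-range dependent ones (Theorem \ref{erg}). Autocorrelations and cross-correlations first enter the mean at order $1/t$, with explicit weights.

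\subsection{Structure of the paper}
Section \ref{mod} introduces the models and the duality. Sections \ref{secA} and \ref{secB} contain the results for the two models, Section \ref{ex} gives examples, and Section \ref{conc} concludes. Theorem \ref{main} is proved in Appendices \ref{appA} and \ref{appB}.

\section{Model description and preliminaries}\label{mod}
The input $\{(V_n,Y_n)\}_{n\in\mathbb Z}$ is stationary and does not depend on $t$. We write $p=P(V_0=1)$, $q=1-p$, and
\[
h(t)=E\min\{1,Y_0^2/t^2\}.
\]
The notation $f\asymp g$ means that $f/g$ is bounded away from $0$ and $\infty$ for large $t$. Define the accumulated sign and the \emph{signed walk} by
\[
\varepsilon_0=1,\quad\varepsilon_{n+1}=V_n\varepsilon_n,\qquad U_0=0,\quad U_{n+1}=U_n+\varepsilon_{n+1}Y_n,\qquad n\in\mathbb Z.
\]
We call $n$ a plus epoch or a minus epoch according to $\varepsilon_n$. The two models are as follows.
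\begin{enumerate}
\item \textit{Model A.} The background chain $\{Z_n\}$ has states $1,\ldots,N$ and stationary law $(\pi_j)$. Given $Z_n$ and all earlier variables, the law of $(V_n,Y_n,Z_{n+1})$ depends only on $Z_n$. We assume:
\begin{itemize}
\item[(A1)] the law of $Y_0$ has no atoms;
\item[(A2)] the chain $(Z_n,\varepsilon_n)$ on $\{1,\ldots,N\}\times\{1,-1\}$ is irreducible.
\end{itemize}
\item \textit{Model B.} The sequence $\{(Y_n^+,Y_n^-)\}$ is stationary, ergodic and square integrable. The $V_n$ are i.i.d.\ and independent of it, with $0<p<1$, and $Y_n=Y_n^\pm$ when $V_n=\pm1$. The superscripts only label the branches.
\end{enumerate}
Model II of \cite{dim} with $0<p<1$, and its copula extension, are instances of Model A. They are also instances of Model B when second moments are finite. Under (A1), $U_n-U_m$ has no atoms for $m\ne n$, so ties can be ignored.

The \emph{dual input} is
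\[
\widehat Z_n=Z_{-n},\qquad\widehat V_n=V_{-n-1},\qquad\widehat Y_n=-V_{-n-1}Y_{-n-1}.
\]
Thus time is reversed, and $S$ and $A$ are interchanged. Both models are closed under this involution, and $\widehat\varepsilon_n=\varepsilon_{-n}$, $\widehat U_n=U_{-n}$. We write $W(t)$ and $\widehat W(t)$ for the stationary solutions at time $0$.

We say that the path $x+U_n$, $n\ge0$, \emph{succeeds} if it is at least $t$ at a minus epoch before it is negative at a plus epoch.

\begin{lemma}\label{dual}
Suppose that a.s.\ there is a minus epoch $m<0$ with $U_m\ge t$. Then \eqref{rec} has a unique stationary solution. It is a function of the past input, and its law is the limit law for every initial value. Moreover, $W(t)\le x$ if and only if $x+\widehat U$ succeeds.
\end{lemma}
\begin{proof}
Put $X_n=W_n$ at plus epochs and $X_n=t-W_n$ at minus epochs. Then \eqref{rec} becomes
\[
X_n=\begin{cases}\max\{0,X_{n-1}+U_n-U_{n-1}\},&\varepsilon_n=1,\\ \min\{t,X_{n-1}+U_n-U_{n-1}\},&\varepsilon_n=-1.\end{cases}
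\]
Hence the inequality $X_n\le x+U_n$ is false if $\varepsilon_n=1$ and $x+U_n<0$. It is true if $\varepsilon_n=-1$ and $x+U_n\ge t$. Otherwise it is equivalent to the same inequality at $n-1$. Iterating from $n=0$, we reach a decision by time $m$ for every $x$. So $X_0$ is the same for all solutions started before $m$, and the assertions follow.
\end{proof}

The hypothesis of the lemma is verified below in each model, for the input and for its dual.

\section{Model A: Markov-modulated input with general distributions}\label{secA}
For $0<\beta\le1$, let $\mathcal B_\beta$ be the law on $[0,1]$ with density proportional to $(x(1-x))^{\beta-1}$. Let $\mathcal B_0=(\delta_0+\delta_1)/2$.

If $E(Y_0^2)<\infty$, then $U_n/\sqrt n$ has a centred normal limit with variance $\sigma^2>0$; see Appendix \ref{appB}. In that case put $\lambda=\sigma^2/E(Y_0^2)$. Otherwise put $\lambda=1$.

\begin{theorem}\label{main}
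In Model A, the stationary solution exists and is unique for every $t$. As $t\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] $P(W(t)=0)\asymp\sqrt{h(t)}$.
\item[(ii)] These three statements are equivalent:
\begin{enumerate}
\item[(a)] $W(t)/t$ converges in distribution;
\item[(b)] $P(W(t)=0)$ is regularly varying;
\item[(c)] $h$ is regularly varying.
\end{enumerate}
The index of $h$ is then $-2\beta$ for some $\beta\in[0,1]$, and the limit law is $\mathcal B_\beta$.
\item[(iii)] If they hold with $\beta>0$, then the limits
\[
K_j=\lim_{t\to\infty}\frac{P(W(t)=0\mid Z_0=j)}{\sqrt{h(t)}},\qquad
\widehat K_j=\lim_{t\to\infty}\frac{P(\widehat W(t)=0\mid Z_0=j)}{\sqrt{h(t)}}
\]
exist and are finite, and
\begin{equation}
\sum_{j=1}^N\pi_jK_j\widehat K_j=\lambda c_\beta,\qquad
c_\beta:=\frac{\Gamma(1+2\beta)\Gamma(2-\beta)}{2\Gamma(1+\beta)}.\label{sum}
\end{equation}
\end{enumerate}
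\end{theorem}
\begin{proof}
See Appendices \ref{appA} and \ref{appB}.
\end{proof}

No centring or balance of tails is needed. Finite variance gives $\beta=1$, so the limit is uniform and $P(W(t)=0)$ is of order $1/t$. With infinite variance, even the right-hand side of \eqref{sum} does not depend on the modulation.

\subsection{A special case}
Let $N=1$, and let $Y^\pm$ have the law of $Y_0$ given $V_0=\pm1$. Consider a random walk $Q_n$ with steps distributed as $Y^+$, and an independent time $\eta$ with $P(\eta=n)=qp^n$, $n\ge0$. Take $M$, $M'$ and $Y^-$ independent, where $M$ and $M'$ are distributed as the maximum and the minimum of $Q_0=0,Q_1,\ldots,Q_\eta$. Put
\[
\xi=Y^--M+M',\qquad\kappa=P(M=0)=\exp\Big\{-\sum_{n\ge1}\frac{p^n}{n}P(Q_n>0)\Big\},
\]
where the last equality is Spitzer's formula. For $p=0$ we have $M=M'=0$ and $\kappa=1$.

\begin{theorem}\label{iid}
Consider Model A with $N=1$.
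\begin{enumerate}
\item[(i)] There is a Poisson process $R_1<R_2<\cdots$ on $\mathbb R$ whose mean number of points in $(-\infty,t]$ is $\log\big(\kappa/P(W(t)=0)\big)$. Taking it independent of $M$, we have for every $t$
\begin{equation}
W(t)\stackrel{d}{=}M+\sum_{k\ge1}(-1)^{k-1}[t-R_k]^+.\label{poisson}
\end{equation}
\item[(ii)] If $h$ is regularly varying with index $-2\beta<0$, then
\[
P(W(t)=0)\sim\kappa\sqrt{\lambda c_\beta h(t)/q}.
\]
\item[(iii)] If $E(Y_0^2)<\infty$ and $t+E\xi>0$, then
\[
P(W(t)=0)\le\frac{\kappa\sigma}{\sqrt q\,(t+E\xi)},
\]
and the ratio of the two sides tends to one as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: part (i) for $p=0$.}
Write $u(t)=P(W(t)=0)$. It is positive and tends to zero, as noted at the start of Appendix \ref{appA}.

Start \eqref{rec} at $W_0=0$. Then $W_1,\ldots,W_n$ are positive exactly when $U_l>0$ for even $l$ and $U_l<t$ for odd $l$, $1\le l\le n$. On this event, $W_n=U_n$ for even $n$, and $W_n=t-U_n$ for odd $n$. Sum the laws of $W_n$, restricted to this event, over even $n\ge0$ to get a measure $e_t$, and over odd $n$ to get $o_t$. By regeneration at zero, the stationary law is $u(t)(e_t+o_t)$. Define
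\[
\Lambda(dr)=\sum_{k\text{ odd}}P\big(U_k\in dr;\ U_l>0\ (l\text{ even}),\ U_l<U_k\ (l\text{ odd}),\ 1\le l<k\big).
\]
This measure has no atoms, and $\Lambda(-\infty,t)\le o_t(\mathbb R)<\infty$.

Cut a path of length $n\ge1$ at the odd epoch $k$ where $U$ is largest, say $U_k=r<t$. The walk $U'_l=r-U_{k+l}$ is an independent copy of $U$. The conditions on it are $U'_l>0$ for even $l$ and $U'_l<r$ for odd $l$. These are the original conditions with $r$ in place of $t$. Therefore
\begin{equation}
e_t=\delta_0+\int_{-\infty}^to_r\,\Lambda(dr),\qquad o_t=\int_{-\infty}^t(e_r*\delta_{t-r})\,\Lambda(dr).\label{krein}
\end{equation}
Iterating gives
\[
e_t+o_t=\sum_{m\ge0}\int_{r_1<\cdots<r_m<t}\delta_{\sum_k(-1)^{k-1}(t-r_k)}\,\Lambda(dr_1)\cdots\Lambda(dr_m),
\]
because the remainder after $m$ iterations has mass at most $u(t)^{-1}\Lambda(-\infty,t]^m/m!$. Comparing total masses yields $u(t)=e^{-\Lambda(-\infty,t]}$, and \eqref{poisson} follows.

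\medskip\noindent\textbf{Step 2: part (i) for $p>0$.}
The positive steps between two negative ones map $w$ to $M+[w+M']^+$, where $M'=\min_{n\le\eta}Q_n$ and $M=Q_\eta-M'$. By the Wiener--Hopf factorization at a geometric time, these two variables are independent and have the laws given above.

Let $w_k$ be the value just after the $k$th negative step, and put $w_k^*=[w_k+M_k']^+$. Since $M'_{k+1}\le0$,
\[
w^*_{k+1}=[t+Y_k^--M_k+M'_{k+1}-w_k^*]^+.
\]
This is the recursion of Step 1 with input $\xi$. Just before a negative step the value is $M_k+w_k^*$, a sum of independent terms. Its stationary law is that of $W(t)$, since $V_n$ is independent of $W_n$. This proves (i). It also gives $P(W(t)=0)=\kappa u(t)$, where $u$ now refers to the input $\xi$.

\medskip\noindent\textbf{Step 3: parts (ii) and (iii).}
We use the appendices, which rely on Step 1 only. Here the skeleton of Appendix \ref{appB} has input $Y^--Q_\eta$ and $E\nu_2=2/q$. The characteristic function of this input has the same modulus as that of $\xi$, so both give the same symmetric walk $\Sigma$. Now (ii) follows from \eqref{const} and \eqref{hh}. With finite variance we also get $\mathrm{Var}(\xi)=\sigma^2/q$.

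For (iii), replace $(t,\xi)$ by $(t+E\xi,\xi-E\xi)$. The signed walk is then a martingale. Stop it when it succeeds or fails, at a time of finite mean. By Wald's identity, $(t+E\xi)u(t)$ is at most the mean ladder height of $\Sigma$. That mean is $\sqrt{\mathrm{Var}(\xi)}$ by (F1) below. The last assertion is (ii) with $c_1=1$.
\end{proof}

\section{Model B: Stationary ergodic input with finite variance}\label{secB}
Put
\begin{align}
\sigma^2&=E(Y_0^2)+2\sum_{k\ge1}(p-q)^{k-1}E\big[(pY_0^++qY_0^-)(pY_k^+-qY_k^-)\big],\label{sigma}\\
\gamma_n&=\sum_{k\ge0}(p-q)^k(pY^+_{n+k}-qY^-_{n+k}).\nonumber
\end{align}
When both models apply, \eqref{sigma} is the variance $\sigma^2$ of Section \ref{secA}, as the next proof shows.

\begin{theorem}\label{erg}
In Model B, suppose that $\sigma^2>0$. Then the stationary solution exists and is unique for every $t$, and $W(t)/t$ converges in distribution to the uniform law on $[0,1]$. Moreover, for $t>0$,
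\[
E(W(t))=\frac t2+\frac{E(Y_0)}{2q}+\frac{v(t)}{2qt},
\]
where $0\le v(t)\le\sigma^2+E(\gamma_0^2)$ and $v(t)\to\sigma^2$ as $t\to\infty$.
\end{theorem}
\begin{proof}
Let $\mathcal F_n$ be generated by all the $Y_k^\pm$ and by the $V_k$ with $k<n$. The variables
\[
d_n=V_n(Y_n+\gamma_{n+1})-\gamma_n
\]
are stationary, ergodic and square integrable, and $E(d_n\mid\mathcal F_n)=0$. So $U_n+\varepsilon_n\gamma_n$, $n\ge0$, is a martingale with increments $\varepsilon_nd_n$. The $k$th summand of the series in \eqref{sigma} is $E(\varepsilon_1Y_0\,\varepsilon_{k+1}Y_k)$. Hence $E(d_0^2)=\lim E(U_n^2)/n=\sigma^2$.

The ergodic theorem gives the variance and Lindeberg conditions of the martingale invariance principle \cite[Chapter 4]{hh}. Also $\max_{k\le n}|\gamma_k|=o(\sqrt n)$ a.s. Thus $t^{-1}U_{\lfloor t^2s\rfloor}$ converges to a Brownian motion of variance $\sigma^2$. The same holds for $\widehat U$, with the same variance, because $|\widehat U_n|$ and $|U_n|$ have the same law.

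For each $b$, with probability tending to one, both signs occur in every time window of length $t$ in $[0,bt^2]$. So the restriction to plus or minus epochs disappears in the limit. Lemma \ref{dual} therefore applies. For $0<x<1$, it shows that $P(W(t)\le xt)$ tends to the Brownian exit probability $x$.

For the mean, let
\[
I_{n+1}=W_{n+1}-V_nW_n-Y_n-t1_{\{V_n=-1\}}\ge0.
\]
Let $\Theta_n$ be the sum of the $|Y_k|$, from the last $k<n$ with $V_k=-1$ up to $k=n-1$. It is square integrable, and $W_n\le t+\Theta_n$ and $I_{n+1}\le\Theta_n+|Y_n|$. Taking expectations gives
\[
2qE(W(t))=qt+E(Y_0)+E(I_1).
\]
So the formula holds with $v(t)=tE(I_1)$.

Next, $B_n=W_n-t/2+\gamma_n$ satisfies $B_1-I_1=V_0(B_0+d_0)$, and $B_1=\gamma_1-t/2$ whenever $I_1>0$. Squaring and taking expectations, we obtain
\[
v(t)=\sigma^2+E(2\gamma_1I_1-I_1^2)\le\sigma^2+E(\gamma_0^2).
\]
Finally, $P(I_1>0)\le P(W(t)=0)\to0$. Hence $E(I_1^2)\to0$ by dominated convergence, and $v(t)\to\sigma^2$.
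\end{proof}

\section{Examples}\label{ex}
\subsection{Example 1: An exact check and a heavy-tailed case}
Let $V\equiv-1$ and $Y_n=-C_n$, with i.i.d.\ standard exponential $C_n$. Substitution in \eqref{rec} shows that $P(W(t)\le x)=(1+x)/(1+t)$ for $0\le x\le t$. The limit is uniform, and the atom $1/(t+1)$ compares with the bound $1/(t-1)$ of Theorem \ref{iid}(iii).

In Model A, suppose instead that $P(|Y_0|>x)\sim a/x$ with $a>0$. Then $h(t)\sim2a/t$, and $W(t)/t$ converges to the arcsine law for every modulation. For $N=1$ we have $P(W(t)=0)\sim\kappa\sqrt{a/(qt)}$, since $c_{1/2}=1/2$.

\subsection{Example 2: The effect of persistence}
The experiments in \cite{dim} use a two-state chain with fixed stationary law and lag-one correlation $\theta$. Assume finite second moments and $0<p<1$, and let only $S_n$ and $C_n$ be modulated. Let $v_S$ and $v_C$ be the variances of $E(S_0\mid Z_0)$ and $E(C_0\mid Z_0)$. Then \eqref{sigma} gives
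\[
\sigma^2(\theta)=\sigma^2(0)+\frac{2\theta}{1-(p-q)\theta}\,(p^2v_S-q^2v_C).
\]
At order $1/t$, persistence therefore raises the mean if $p^2v_S>q^2v_C$, and lowers it if $p^2v_S<q^2v_C$. The coefficient stays bounded as $\theta\uparrow1$, unlike its counterpart for the ordinary queue.

\section{Concluding remarks and suggestions for future research}\label{conc}
Under (A1) and (A2), the marginal law of $|Y_0|$ determines the order of $P(W(t)=0)$, whether $W(t)/t$ converges, and the limit. The modulation affects only the constants.

Several questions are left open. a) For $N\ge2$ we have the identity \eqref{sum} and the probabilistic expression \eqref{ratio}, but no closed formula for each $K_j$. b) We have not derived the constants for $\beta=0$. c) Joint limits in which $p\to1$, or in which the background chain slows down, are not covered. Neither are coefficients of modulus other than one, as in Model I of \cite{dim}.

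\appendix
\section{The alternating recursion}\label{appA}
In this appendix $V\equiv-1$, and the input consists of i.i.d.\ copies of an atomless variable $\xi$. The plus epochs are the even ones, and $\Sigma_k=U_{2k}$ is a symmetric random walk with atomless steps. Both $U_{2k}$ and $U_{2k+1}$ oscillate, so Lemma \ref{dual} applies. The input has the same law as its dual. Hence
\[
G_t(x):=P(W(t)\le x)=P(x+U\text{ succeeds}),\qquad u(t):=G_t(0).
\]
It follows that $u$ is nonincreasing, and that $G_t(x)\to0$ for fixed $x$. Also $u(t)>0$. Indeed, with positive probability the steps are bounded and $\Sigma$ rises by at least a fixed amount, any prescribed number of times in a row.

Let $H$ be the renewal function of the ladder heights of $\Sigma$, with $H(0)=1$ and $H=0$ on $(-\infty,0)$. Let $\chi$ be their Laplace--Stieltjes transform. Put
\[
T_x=\min\{k:|\Sigma_k|>x\},\quad h_\Sigma(t)=E\min\{1,\Sigma_1^2/t^2\},\quad\Psi(\omega)=1-Ee^{i\omega\Sigma_1}.
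\]
Let $\widetilde G_t(x)$ be the probability that $x+\Sigma$ enters $[t,\infty)$ before $(-\infty,0)$. We use the following known facts.
\begin{itemize}
\item[(F1)] \cite[Chapters XI, XII, XVIII]{feller}. The function $H$ is subadditive, and $\Psi(\omega)=|1-\chi(i\omega)|^2$. With finite variance, the mean ladder height is $(E\Sigma_1^2/2)^{1/2}$. The expected number of visits of $x+\Sigma$ to a set $A$ before it becomes negative is $\int_{[0,x]}H(dy)\int H(dz)1_A(x-y+z)$.
\item[(F2)] \cite{pruitt}. $ET_t\asymp1/h_\Sigma(t)$.
\item[(F3)] \cite[Chapter XVII]{feller}. For $0<\beta\le1$, $\Sigma$ is attracted to the symmetric stable law of index $2\beta$ if and only if $h_\Sigma$ is regularly varying with index $-2\beta$. In that case
\[
\Psi(1/t)\sim\frac{\Gamma(2-\beta)\Gamma(1+\beta)}{\Gamma(1+2\beta)}\,h_\Sigma(t).
\]
Moreover, $\widetilde G_t(xt)\to\mathcal B_\beta[0,x]$ for $0<x<1$, by the invariance principle \cite{skorokhod} and the stable exit law \cite{bgr}.
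\end{itemize}

\begin{lemma}\label{est}
For $x\ge0$,
\begin{equation}
G_t(x)\big(1-G_t(x)\big)\le H(x)u(t)\le\frac{G_t(x)}{1-G_t(x)}.\label{two}
\end{equation}
For fixed $x$ we have $G_t(x)/u(t)\to H(x)$ and $u(t-x)\sim u(t)$. There is a constant $c$ such that $G_t(x)\le cH(x)u(t)$ for all $x$ and all large $t$. Finally, $u\asymp1/H\asymp\sqrt{h_\Sigma}$.
\end{lemma}
\begin{proof}
Split a successful path from $x$ at its lowest even position $y\in[0,x]$. This is a descending ladder position, and the rest of the path has probability $u(t-y)$. So $G_t(x)$ is the expected sum of $u(t-y)$ over the ladder positions $y\ge0$ visited before success. The expected number of these positions is at most $H(x)$. It is at least $H(x)-G_t(x)H(x)$, by the strong Markov property at the first ladder epoch after success. Thus
\[
u(t)H(x)\big(1-G_t(x)\big)\le G_t(x)\le H(x)u(t-x).
\]
By the reflection $y\mapsto t-y$, a path that is at least $t-x$ at an odd epoch succeeds with probability at least $1-G_t(x)$. Hence $u(t)\ge u(t-x)(1-G_t(x))$. This gives \eqref{two} and the two limits.

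The identity $W(t)\stackrel d=[t+\xi-W(t)]^+$ gives
\[
1-G_t(\tfrac t3)\ge G_t(\tfrac t3)P(\xi>-\tfrac t3),\qquad G_t(\tfrac{2t}3)\ge\big(1-G_t(\tfrac{2t}3)\big)P(\xi\le\tfrac t3).
\]
So $G_t(t/3)\le2/3$ and $G_t(2t/3)\ge1/3$ for large $t$. By the first bound and \eqref{two}, $H(t/3)u(t)\le2$, and $G_t(x)\le3H(x)u(t)$ for $x\le t/3$. By the second bound and continuity, $G_t(x)=1/3$ for some $x\le2t/3$, so $H(t)u(t)\ge2/9$. Subadditivity now gives $u\asymp1/H$, as well as the bound on $G_t(x)$ for $x>t/3$.

By (F1), the expected number of visits of $t+\Sigma$ to $[0,2t]$ before it becomes negative lies between $H(t)^2$ and $2H(t)^2$. It is at least $ET_t$. It is at most $2ET_{2t}$, because a displacement of more than $2t$ from a point of $[0,2t]$ ends below zero with probability $1/2$. Now apply (F2) and $h_\Sigma(2t)\ge h_\Sigma(t)/4$.
\end{proof}

\begin{proposition}\label{alt}
Theorem \ref{main}(ii) holds for the alternating recursion, with $h_\Sigma$ in place of $h$. If $\beta>0$, then
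\begin{equation}
u(t)^2\sim\tfrac12c_\beta h_\Sigma(t).\label{const}
\end{equation}
\end{proposition}
\begin{proof}
First, $\sup_x|G_t(x)-\widetilde G_t(x)|\to0$. To see this, stop the path when it is at least $t$ at any epoch, or negative at an even one. In the second case both events fail. In the first case both occur with probability tending to one, by oscillation.

\medskip\noindent\textbf{Step 1: (c) implies convergence to $\mathcal B_\beta$.}
Since $h_\Sigma$ is nonincreasing and $t^2h_\Sigma(t)$ is nondecreasing, we have $\beta\in[0,1]$. For $\beta>0$ apply (F3). For $\beta=0$,
\[
\tfrac34t^{-2}E(\Sigma_1^2;|\Sigma_1|\le t)\le h_\Sigma(t)-h_\Sigma(2t)=o(h_\Sigma(t)),
\]
and so $P(|\Sigma_1|>t)\sim h_\Sigma(t)$. By Wald's identity and Doob's inequality, the displacement of $\Sigma$ before its first step of modulus above $t$ is $o(t)$ in probability. That step has a fair sign. Hence $\widetilde G_t(xt)\to1/2$ for $0<x<1$.

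\medskip\noindent\textbf{Step 2: (a) implies (b).}
Let $\Pi(r)$ be the number of points $R_k\le r$ in \eqref{poisson}. Then $W(t)$ is distributed as the time in $(-\infty,t]$ during which $\Pi$ is odd. The part before time $0$ is a finite random variable. So $1-2W(t)/t$ has the same limits in law as
\[
\Delta_t=\frac1t\int_0^t(-1)^{\Pi(r)}dr\in[-1,1].
\]
For $s<r$ we have $E(-1)^{\Pi(r)-\Pi(s)}=u(r)^2/u(s)^2$. Therefore
\[
t^2E(\Delta_t^2)=2\int_0^t\ell(r)\,dr,\qquad\ell(r):=u(r)^2\int_0^ru(s)^{-2}ds.
\]
Under (a), $E(\Delta_t^2)$ has a limit $a$. Monotonicity of $u$ gives $\ell(r')\le\ell(r)+r'-r$ for $r'>r$. Average $\ell$ over $[t,(1+\delta)t]$ and over $[(1-\delta)t,t]$, and let $\delta\downarrow0$. This shows that $\ell(t)/t\to a$. By Lemma \ref{est}, $u(t/2)\asymp u(t)$, so $a>0$. The converse half of Karamata's theorem \cite[Theorem 1.6.1]{bgt} now shows that $u^{-2}$ is regularly varying.

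\medskip\noindent\textbf{Step 3: (b) implies (a).}
Let $u$ have index $-\beta$. By Lemma \ref{est}, $\beta\in[0,1]$. On each interval $[\delta,1]$, the points $R_k/t$ converge to a Poisson process of intensity $\beta\,dr/r$. The parity of $\Pi(\delta t)$ is independent of these points and asymptotically fair. So $\Delta_t$ has a limit law that depends only on $\beta$.

For $\beta=0$ the limit of $W(t)/t$ is clearly $\mathcal B_0$. For $\beta>0$ we identify it from a single example. Let $\xi$ be symmetric stable of index $2\beta$. By Step 1 the limit is $\mathcal B_\beta$. By Step 2 and Lemma \ref{est}, the corresponding $u$ is regularly varying with index $-\beta$. So the limit is $\mathcal B_\beta$ in general.

\medskip\noindent\textbf{Step 4: (b) implies (c) and \eqref{const} when $\beta>0$.}
Apply \eqref{two} at the point $xt$, and use Step 3 together with $u(xt)\sim x^{-\beta}u(t)$. Letting $t\to\infty$ and then $x\downarrow0$ gives
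\[
\lim_{t\to\infty}H(t)u(t)=\lim_{x\downarrow0}x^{-\beta}\mathcal B_\beta[0,x]=\frac{\Gamma(1+2\beta)}{2\Gamma(1+\beta)^2}.
\]
By Karamata's Tauberian theorem, $1-\chi(1/t)\sim1/(\Gamma(1+\beta)H(t))$.

Choose $b_n$ with $n(1-\chi(1/b_n))=1$. Sums of $n$ ladder heights, divided by $b_n$, converge to the law with transform $e^{-s^\beta}$. Passing to characteristic functions, $n(1-\chi(i\omega/b_n))\to(i\omega)^\beta$ locally uniformly. By (F1), $n^2\Psi(\omega/b_n)\to|\omega|^{2\beta}$ locally uniformly. Thus $\Sigma$ is attracted to the symmetric stable law of index $2\beta$, and $\Psi(1/t)\sim(\Gamma(1+\beta)H(t))^{-2}$. Now (F3) gives (c), and multiplying the constants gives \eqref{const}.

\medskip\noindent\textbf{Step 5: (b) implies (c) when $\beta=0$.}
Put $O_x=|\Sigma_{T_x}|$ and $t=bx$, where $b>2$ is fixed. By symmetry,
\[
\widetilde G_t(x)=\tfrac12E\widetilde G_t(x+O_x).
\]
The left-hand side tends to $1/2$ by Step 3, whereas $\widetilde G_t\le1/2$ on $[0,t/2]$. So $P(x+O_x\le bx/2)\to0$. As $b$ is arbitrary, $O_x/x\to\infty$ in probability. Wald's identity gives
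\[
P(O_x>(b+1)x)\le ET_x\,P(|\Sigma_1|>bx),\qquad ET_x\,P(|\Sigma_1|>2x)\le1.
\]
Hence $P(|\Sigma_1|>bx)\sim P(|\Sigma_1|>2x)$. The tail is therefore slowly varying, and so is $h_\Sigma(t)=2t^{-2}\int_0^txP(|\Sigma_1|>x)\,dx$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}
\textbf{Step 1: the skeleton.}
Call $n$ a \emph{skeleton epoch} if $Z_n=1$ and $\varepsilon_n$ differs from the sign at the preceding visit to state $1$. Let $\nu_0<\nu_1<\cdots$ be consecutive skeleton epochs, starting from the first nonnegative plus one. Shift the origin so that $\nu_0=0$ and $U_{\nu_0}=0$. By (A2), $\nu_2$ has all moments.

The variables $\xi_k=(-1)^k(U_{\nu_k}-U_{\nu_{k-1}})$ are i.i.d.\ and atomless. So $U_{\nu_k}$ is the signed walk of an alternating recursion. From now on, $\Sigma$, $G_t$, $u$ and $H$ refer to that recursion.

The cycles are i.i.d.\ in both directions of time. Hence $U$ oscillates in both directions, along the plus and along the minus skeleton epochs. So Lemma \ref{dual} applies to the input and to its dual.

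\medskip\noindent\textbf{Step 2: comparison of $h_\Sigma$ and $h$.}
We claim that
\begin{equation}
h_\Sigma(t)\sim\lambda\,E(\nu_2)\,h(t).\label{hh}
\end{equation}
If $E(Y_0^2)<\infty$, the regenerative central limit theorem gives $\sigma^2=E(\Sigma_1^2)/E(\nu_2)\in(0,\infty)$, and \eqref{hh} is immediate.

Otherwise $t^2h(t)\to\infty$. The function $r(y)=\min\{1,|y|/t\}$ is even and subadditive. By induction,
\[
\Big|r\Big(\sum_ny_n\Big)^2-\sum_nr(y_n)^2\Big|\le2\sum_{m<n}r(y_m)r(y_n).
\]
Apply this to $\Sigma_1=\sum_{0\le n<\nu_2}\varepsilon_{n+1}Y_n$. The diagonal terms have total mean $E(\nu_2)h(t)$. Given all the $Z_n$ and $V_n$, the $Y_n$ are independent and have finitely many possible laws. So the cross terms have mean $O((Er(Y_0))^2)$. For every $b$, the Cauchy--Schwarz inequality gives
\[
(Er(Y_0))^2\le2b^2/t^2+2P(|Y_0|>b)h(t).
\]
The cross terms are therefore $o(h(t))$, which proves \eqref{hh}. The dual input has the same $h$ and $\lambda$.

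\medskip\noindent\textbf{Step 3: comparison of success probabilities.}
Let $J_n$ consist of $Z_n$, $\varepsilon_n$ and the sign at the last visit to state $1$ before time $n$. Then $(U_n,J_n)$ is a Markov random walk with finitely many phases, and $J_n$ determines whether $n$ is a skeleton epoch.

Start it in phase $J$. Let $f_t(x,J)$ be the probability that $x+U$ succeeds. Let $g_t(x,J)$ be the same probability when only skeleton epochs are inspected. Both are nondecreasing in $x$, and $g_t(t,J)\to1$ by oscillation.

Let $\nu\ge0$ be the first plus skeleton epoch, and put $L=\sum_{0\le n<\nu}|Y_n|$. Then
\begin{equation}
|g_t(x,J)-EG_t(x+U_\nu)|\le P(x+L\ge t).\label{g}
\end{equation}
We have $h(y)\ge P(|Y_0|>y)$, and $Y_0$ has no atoms, so $E[h(|Y_0|)^{-1/2}]\le2$. Also $H\asymp h^{-1/2}$, by Lemma \ref{est} and \eqref{hh}. Subadditivity of $H$ then gives $EH(L)<\infty$. In particular $P(x+L\ge t)=o(u(t))$ for fixed $x$. By Lemma \ref{est} and dominated convergence,
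\[
g_t(x,J)/u(t)\to\bar H(x,J):=EH(x+U_\nu).
\]

Let $\tau$ be the first minus epoch with $x+U_n\ge t$, and $\zeta$ the first plus epoch with $x+U_n<0$. The skeleton cannot decide before $\tau\wedge\zeta$. Thus
\begin{equation}
g_t(x,J)=E[g_t(x+U_\tau,J_\tau);\tau<\zeta]+E[g_t(x+U_\zeta,J_\zeta);\zeta<\tau].\label{markov}
\end{equation}
Uniformly in $x$, the first term is $(1+o(1))f_t(x,J)$. The integrand of the second is at most $\max_Jg_t(0,J)=O(u(t))$. This has two consequences.

First, $f_t-g_t\to0$ uniformly. Combine this with \eqref{g}, with $g_t(t,J)\to1$, and with Lemma \ref{dual} for the dual input. It follows that $\widehat W(t)/t$ converges in law if and only if the distribution functions $x\mapsto G_t(xt)$ converge weakly, and the limits agree.

Second, by dominated convergence,
\begin{equation}
\frac{f_t(x,J)}{u(t)}\to m(x,J):=\bar H(x,J)-E\bar H(x+U_\zeta,J_\zeta).\label{ratio}
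\end{equation}
The last term is bounded in $x$, so $m(x,J)>0$ for large $x$. Fix such an $x$, and split a successful path at its lowest position among plus epochs. This gives
\[
f_t(x,J)\le c(x)\max_{J'}f_{t-x}(0,J'),
\]
where $J'$ ranges over plus phases. Here $c(x)$ is the expected number of plus visits to $[0,x]$ before $\zeta$. It is finite, because from any such visit $\zeta$ occurs within a bounded time with probability bounded below. Since $u(t-x)\sim u(t)$, some $m(0,J')$ is positive.

Therefore each ratio $P(\widehat W(t)=0\mid Z_0=j)/u(t)$ has a finite limit, and not all these limits vanish. Lemma \ref{est}, Proposition \ref{alt} and \eqref{hh} now give (i), (ii) and the limits in (iii) for $\widehat W(t)$. Starting from the dual input gives them for $W(t)$.

\medskip\noindent\textbf{Step 4: the identity \eqref{sum}.}
The past and the future are independent given $Z_0$. Hence
\[
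\rho_t:=P(W(t)=\widehat W(t)=0)=\sum_j\pi_jP(W(t)=0\mid Z_0=j)\,P(\widehat W(t)=0\mid Z_0=j).
\]
By \eqref{const} and \eqref{hh}, it suffices to prove that
\begin{equation}
\rho_t/2\sim u(t)^2/E(\nu_2).\label{rho}
\end{equation}

Let $\mathcal P$ be a set of plus epochs and $\mathcal N$ a set of minus epochs. For $n\in\mathcal P$, let $n_-<n<n_+$ be the nearest epochs of $\mathcal N$ at which $U\ge U_n+t$. Call $n$ a \emph{$(\mathcal P,\mathcal N,t)$-minimum} if it minimizes $U$ over $\mathcal P\cap(n_-,n_+)$.

Distinct minima have disjoint intervals $(n_-,n_+)$. Indeed, suppose that $n<n'$ are minima with $U_n<U_{n'}$. Then $n<n'_-$ and $U_{n'_-}>U_n+t$, so $n_+\le n'_-$. The other case is symmetric.

We speak of \emph{full} minima when $\mathcal P$ and $\mathcal N$ contain all plus and minus epochs, and of \emph{skeleton} minima when they contain just the skeleton epochs. By Lemma \ref{dual}, (A2) and the ergodic theorem, their long-run frequencies are the left-hand and right-hand sides of \eqref{rho}, respectively. In the interval of a skeleton minimum, the lowest plus epoch is a full minimum. Hence $\rho_t/2\ge u(t)^2/E(\nu_2)$.

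For the converse, fix $b>0$. Call a full minimum $n$ \emph{good} if
\begin{enumerate}
\item it is a $(\mathcal P,\mathcal N,t+b)$-minimum, where $\mathcal P$ contains all plus epochs and $\mathcal N$ the minus skeleton epochs;
\item $U\le U_n+b$ from time $n$ up to the first plus skeleton epoch at or after $n$.
\end{enumerate}
In the interval given by condition 1, the lowest plus skeleton epoch has $U\le U_n+b$. It is therefore a skeleton minimum. So good minima have frequency at most $u(t)^2/E(\nu_2)$.

It remains to bound the frequency of the other full minima. By (i), success from $0$ has probability $O(u(t))$ in either direction of time. Once the path has succeeded, it rises by a further $b$ at a minus skeleton epoch before it falls by $t$, with probability tending to one. This follows from oscillation and the strong Markov property, which also holds for the reversed input. Hence the full minima that violate condition 1 have frequency $o(u(t)^2)$.

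For condition 2, note that $f_t\le2g_t$ for large $t$, by \eqref{markov}. Use the Markov property at $\nu$ and Lemma \ref{est}. In every initial phase,
\[
P(L>b,\ U\text{ succeeds})\le2c\,u(t)E[H(L);L>b]+P(L\ge t).
\]
So the full minima that violate condition 2 have frequency at most $(\delta_b+o(1))u(t)^2$, where $\delta_b\to0$ as $b\to\infty$. Letting $t\to\infty$ and then $b\to\infty$ proves \eqref{rho}, and with it the theorem.\ \rule{0.5em}{0.5em}

\end{document}
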